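# Exponential Slowdowns from Policy Switching and Parallel Rollout in an Ant System for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The ANT-PI algorithm of Chang, Gutjahr, Yang and Park adds policy switching to a graph-based ant system in order to accelerate it. We show that this addition can turn a polynomial-time algorithm into nearly exhaustive search. For every discount factor, we construct deterministic Markov Decision Processes (MDPs) that policy iteration solves in logarithmically many iterations, and that the plain ant system, suitably tuned, solves in polynomial time with high probability. On these MDPs, ANT-PI with $n$ ants needs, with high probability, $|\Pi|^{1-o(1)}/n$ policy evaluations, where $\Pi$ is the set of all policies. This holds for every evaporation factor and reward function, provided that the initial elite policy is wrong at two specified states and that ties favor the incumbent elite.

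We also disprove the claim that the parallel rollout version of ANT-PI is never slower than policy iteration. With a discount factor close to one, it can need exponentially many iterations, with high probability, where policy iteration from the same start needs one. If the auxiliary policies are chosen adversarially, it can need exponentially many where policy iteration needs at most three from every start.

**Keywords:** Ant system, Markov decision process, policy switching, parallel rollout, lower bound

## 1 Introduction

The graph-based ant system of Gutjahr [8] samples solutions from a pheromone distribution and reinforces those that are at least as good as every earlier sample. Chang, Gutjahr, Yang and Park [4] adapted it to discounted MDPs. Their algorithm, ANT-PI, merges the sampled policies into an *elite* policy by policy switching [3], and rewards an ant only if it does at least as well as the elite. They prove that Gutjahr's convergence theorem survives this change.

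That theorem gives no running time, but [4] makes two assertions about speed. Its Section 3.4 presents policy switching as a device that accelerates convergence. Its Section 5 states that, if the elite is formed by parallel rollout instead, the algorithm is guaranteed to beat Policy Iteration (PI) in number of iterations from the same initial policy. We show that each comparison can go the other way by an exponential factor.

Our main example concerns policy switching (Theorems 3.1–3.3). The elite improves at all states in parallel, whereas the pheromone learns only from ants that match the elite. We arrange that the elite runs far ahead and stops one action short of the optimum. The pheromone then stays frozen while it is still almost uninformed, and the last action cannot be corrected until a single ant guesses nearly the whole optimal policy. Without policy switching, the threshold rises slowly enough for the pheromone to follow it.

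The lower bound is $|\Pi|^{1-o(1)}/n$ evaluations. It assumes an initial elite that is wrong at two specified states. It also assumes that ties favor the incumbent, unless the ratio of $n$ to the evaporation factor exceeds a fixed polynomial. Since uniform sampling needs only $O(|\Pi|)$ evaluations, the exponent is the largest possible when $n=|\Pi|^{o(1)}$.

For parallel rollout we give two examples, both with discount factors close to one. Theorem 4.1 uses adversarial auxiliary policies on an MDP where PI is fast from every start. Theorem 4.2 uses the actual random ants and a common start. Theorem 4.3 shows that these two strengths cannot be combined if the auxiliary policies are independent and identically distributed.

The closest earlier result is due to Neumann, Sudholt and Witt [11], who showed on constructed pseudo-Boolean functions that adding local search to an ant algorithm can either help it or defeat it. Neumann and Witt [12] showed that a single-ant algorithm stagnates when a small evaporation factor leaves the pheromone behind the best solution found. In our example the lag is caused by an operation that provably improves every state, and no choice of evaporation factor gives a fast algorithm. Manthey et al. [10] give running-time bounds for time-dependent ant systems, without policy switching. We know of no published running-time analysis of ANT-PI.

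Exponential lower bounds for PI itself are known [6, 9, 16], but they do not compare PI with a multi-policy method. A "no slower than PI" statement also appears in [1] for policy set iteration. Chang [2] later observed that rolling out a better policy is not known to produce a better policy.

We borrow several ideas. The objective in Section 3 is a staircase function in the sense of [13], and the martingale treatment of unselected pheromone values is standard in the study of genetic drift [5, 15]. Section 4.1 uses Fearnley's device [6], inspired by Friedmann [7], of hiding a valuable action behind a stream of small distractions. It passes to discounting by continuity, as in [9].

Section 2 fixes the algorithms and proves two lemmas on the pheromone. Section 3 treats policy switching and Section 4 treats parallel rollout. Section 5 discusses safeguards and the limits of the results.

## 2 Background

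### 2.1 Markov decision processes

We use the notation of [4]; see [14] for the general theory. An MDP has a finite state set $X$, finite action sets $A(x)$, transition probabilities $P$, costs $C$ and a discount factor $\gamma\in(0,1)$. The expected discounted cost of a policy $\pi\in\Pi$ from $x$ is $V^\pi(x)$. For an initial distribution $\delta$, the objective is to minimize $J^\pi=\sum_x\delta(x)V^\pi(x)$.

The *lookahead cost* of action $a$ at $x$ with respect to a function $\Phi$ is
$$C(x,a)+\gamma\sum_y P(y|x,a)\Phi(y).$$
A policy is *greedy* for $\Phi$ if it minimizes this cost at every state. One iteration of PI replaces $\pi$ by a greedy policy for $V^\pi$. In every greedy step, the current action is kept if it is a minimizer, and otherwise the first minimizer in a fixed order is taken.

### 2.2 The ant algorithms

The parameters are the number of ants $n$, the evaporation factor $\mu\in(0,1]$ and an initial elite $\pi_0^e$. Initially $\tau_0(x,a)=1/|A(x)|$. In iteration $k$, ant $i$ draws a policy $\pi_k^i$, choosing action $a$ at $x$ with probability
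$$\rho_{k-1}(x,a)=\tau_{k-1}(x,a)\Big/\sum_{a'\in A(x)}\tau_{k-1}(x,a').$$
All these choices are independent. (The formula in [4] normalizes over all state–action pairs. We normalize within $A(x)$, since the ant must choose from that set.) Let $\Lambda_k$ be the set of policies drawn.

Ant $i$ earns the reward $\varphi_k(J^{\pi_k^i})$. The function $\varphi_k$ may depend on earlier iterations. It is positive up to and including a threshold $\theta_k$ and zero above it, with $\theta_1=\infty$. If all rewards are zero, then $\tau_k=\tau_{k-1}$. Otherwise we call the iteration *rewarded*, let $w_k^i$ be ant $i$'s share of the total reward, and set
$$\tau_k(x,a)=(1-\mu)\tau_{k-1}(x,a)+\frac{\mu}{|X|}\sum_i w_k^i\,\mathbf 1\{\pi_k^i(x)=a\}. \tag{1}$$
This is the update in Figure 1 of [4]. Put
$$\Phi_k(x)=\min\{V^\pi(x):\pi\in\Lambda_k\cup\{\pi_{k-1}^e\}\}. \tag{2}$$
We compare three algorithms, which differ in the elite and in the thresholds for $k\ge2$.

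- **Plain ant system** [8]. The threshold $\theta_k$ is the least value of $J$ among the ants of earlier iterations.
- **ANT-PI.** The elite $\pi_k^e$ takes at $x$ the action of a policy attaining the minimum in (2), and $\theta_k=J^{\pi_{k-1}^e}$. We say that *ties favor the incumbent* if $\pi_{k-1}^e$ is used whenever it attains that minimum.
- **Rollout ANT-PI.** The threshold is as in ANT-PI, but $\pi_k^e$ is greedy for $\Phi_k$, with $\pi_{k-1}^e$ as the current policy. This step is parallel rollout.

Both kinds of elite satisfy $V^{\pi_k^e}\le\Phi_k$ [3]. We charge $n$ policy evaluations for each iteration.

### 2.3 Two properties of the pheromone

The following lemmas hold for all three algorithms.

**Lemma 2.1** *In a rewarded iteration,*
$$\rho_k(x,a)=(1-\lambda_k)\rho_{k-1}(x,a)+\lambda_k\sum_i w_k^i\,\mathbf 1\{\pi_k^i(x)=a\},$$
*where $\lambda_k\in[\mu/|X|,\mu]$ depends only on the number of earlier rewarded iterations.*

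**Proof:** All states carry the same total pheromone. It starts at 1, and a rewarded iteration changes it from $c$ to $c'=(1-\mu)c+\mu/|X|$. Hence it stays in $[1/|X|,1]$. Dividing (1) by $c'$ gives the formula with $\lambda_k=\mu/(|X|c')$. ∎

**Lemma 2.2** *Let $U\subseteq X$ and $B\subseteq\Pi$. Suppose that, among policies outside $B$, the value $J^\pi$ depends only on the actions outside $U$. Fix an action $a_x$ for each $x\in U$, and let $\kappa_B$ be the first iteration with an ant in $B$. Then*
$$Z_k=\mathbf 1\{\kappa_B>k\}\prod_{x\in U}\rho_k(x,a_x)$$
*is a nonnegative supermartingale. In particular, $EZ_k\le Z_0$, and $\Pr(\sup_kZ_k>cZ_0)\le1/c$ for every $c>0$.*

**Proof:** Choose a function $f$ of the actions outside $U$ that equals $J$ outside $B$. Fix a history with $\kappa_B>k-1$, and let $\tilde\rho$ be the result of performing iteration $k$ with $f$ in place of $J$.

Condition on the ants' actions outside $U$. This fixes all rewards. By Lemma 2.1, the variables $\tilde\rho(x,a_x)$, $x\in U$, are then independent with means $\rho_{k-1}(x,a_x)$. Their product therefore has mean $Z_{k-1}$. It is at least $Z_k$, because $\tilde\rho=\rho_k$ when $\kappa_B>k$. The last assertion is the maximal inequality for nonnegative supermartingales. ∎

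## 3 Policy Switching

### 3.1 Description of the example

Fix $\gamma\in(0,1)$ and integers $q\ge2$ and $m$. Put
$$u=1+\lceil2\log_qm\rceil,\qquad Q=q^u,\qquad h=34u,\qquad b=24u,$$
and let $e_j=h+jb$ for $0\le j\le m$ and $N=e_m$. Note that $m^2q\le Q\le m^2q^2$. We have not tried to optimize the constants.

The MDP $M(m,q)$ has a chain of states $x_1,\dots,x_N$, followed by a *gate* $g=x_{N+1}$. These states are divided into *segments*
$$S_0=\{x_1,\dots,x_h\},\qquad S_j=\{x_{e_{j-1}+1},\dots,x_{e_j}\}\ \ (1\le j\le m),\qquad S_{m+1}=\{g\}.$$
Each of them has $q$ actions, one *correct* and the others *wrong*. There are also states $d_0,\dots,d_{h-1}$ and $s$, each with a single action. The transitions are deterministic.

- At $x_i\in S_j$ with $j\le m$, the correct action leads to $x_{i+1}$ and the wrong actions lead to $d_{e_j-i}$.
- At $g$, the correct action leads to $x_1$ and the wrong actions lead to $s$.
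- State $d_i$ leads to $d_{i-1}$ for $i\ge1$. States $d_0$ and $s$ are absorbing.

The cost is 1 at $d_0$, $\gamma^{N+1}$ at $s$, and zero elsewhere. The initial state is $x_1$. Costs do not depend on actions, so the optional cost-based visibility values of [4] would have no effect.

There are $O(m\log m)$ states and $|\Pi|=q^{N+1}=qQ^{24m+34}$ policies. Throughout this section $m$ exceeds a sufficiently large absolute constant, so that
$$Q\ge2q|X|\qquad\text{and}\qquad(m+2)e^{-Q/2}\le Q^{-2}.$$

Write $r_k(x)$ for the probability that $\rho_k$ gives to the correct action at $x$. If $|r_k(x)-1/q|\le1/Q$ throughout a segment $S$, then $qr_k(x)$ is within $1/(2N)$ of 1 there. Hence
$$\tfrac12q^{-|S|}\le\prod_{x\in S}r_k(x)\le2q^{-|S|}. \tag{3}$$

The *level* $\ell(\pi)\in\{0,\dots,m+2\}$ is the number of consecutive segments, starting from $S_0$, on which $\pi$ is entirely correct. Let $W^\pi=(1-\gamma)V^\pi$.

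**Lemma 3.1**

*(a) Let $x_i\in S_j$ with $j\le m$. If $\pi$ is wrong at one of $x_i,\dots,x_{e_j}$, then $W^\pi(x_i)=\gamma^{e_j-i+1}$. Otherwise $W^\pi(x_i)<\gamma^{e_j-i+1}$.*

*(b) The value $(1-\gamma)J^\pi$ is $\gamma^{e_\ell}$ at level $\ell\le m$, is $\gamma^{2N+2}$ at level $m+1$, and is 0 at level $m+2$. Thus $J$ is a strictly decreasing function of the level, and the optimal policy is unique.*

*(c) If $\pi$ is wrong at $g$, then $W^\pi(g)=\gamma^{N+2}$. If $\pi$ is correct at $g$ but not optimal, then $W^\pi(g)\ge\gamma^{N+1}$.*

**Proof:** After $e_j-i+1$ cost-free steps from $x_i$, the system is at $d_0$ if a wrong action was taken, and at $x_{e_j+1}$ otherwise. Since $W^\pi(d_0)=1$ and $W^\pi(x_{e_j+1})\le\gamma$, part (a) follows. Following the path from $x_1$ gives (b). For (c), use $W^\pi(g)=\gamma W^\pi(s)$ in the first case. In the second, $W^\pi(g)=\gamma W^\pi(x_1)$ and the level is at most $m$. ∎

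### 3.2 Policy iteration and the plain ant system

**Theorem 3.1** *From every initial policy, PI solves $M(m,q)$ in at most $h+1=O(\log|X|)$ iterations. If $q\ge m^2$, it needs at most 69.*

**Proof:** Let $x_i\in S_j$ with $j\le m$, and suppose the current policy is correct at all later states of $S_j$. By the computation in Lemma 3.1(a), the correct action at $x_i$ has strictly smaller lookahead cost than the wrong ones. By induction, after $t$ iterations the policy is correct on the last $\min(t,|S_j|)$ states of each such segment.

After $h$ iterations the level is therefore at least $m+1$. The next iteration chooses the correct action at $g$, because $\gamma^{2N+3}<\gamma^{N+2}$. If $q\ge m^2$, then $u=2$. ∎

**Theorem 3.2** *With $n=1$ and $\mu=Q^{-20}$, the plain ant system generates the optimal policy of $M(m,q)$ within $Q^{72}$ iterations, with probability at least $1-4/Q$.*

**Proof:** Call a rewarded iteration a *step*. In this proof we index $r_t(x)$ by steps. Since $\mu<1$, all probabilities stay positive and there are almost surely infinitely many steps.

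Let $L_t$ be the highest level seen in the first $t$ steps, with $L_0=0$, and let $t_j=\min\{t:L_t\ge j\}$. The ant of step $t$ is a sample conditioned on having level at least $L_{t-1}$. It is therefore correct on $S_j$ for $j<L_{t-1}$, and its other actions are independent with their unconditioned distributions.

It follows that, for $x\in S_j$, the process $r_t(x)$ stopped at $t_{j+1}$ is a martingale with increments of size at most $\mu$. After $t_{j+1}$, each step multiplies $1-r_t(x)$ by at most $1-Q^{-21}$. We exclude three events.

*(i) The pheromone drifts.* Let $D$ be the first step at which one of the stopped martingales is farther than $1/Q$ from $1/q$. By Kolmogorov's inequality,
$$\Pr(D\le Q^{36})\le(N+1)\,Q^2\,Q^{36}\mu^2\le1/Q.$$
By (3), the distribution used in any step $t\le D$ makes each segment correct with probability at least $Q^{-34}/2$. For $1\le j\le m$ and $j\ge L_{t-1}$, it makes $S_j$ correct with probability at most $2Q^{-24}$.

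*(ii) A level lasts too long.* The probability that, up to step $D$, the record stays at one non-optimal level for $Q^{35}$ consecutive steps is at most $(m+2)e^{-Q/2}\le1/Q$. Outside (i) and (ii), we have $t_{m+2}\le(m+2)Q^{35}\le Q^{36}<D$.

*(iii) A level ends too soon.* This is the event that $t_{j+1}\le\min(D,\,t_j+Q^{22})$ for some $1\le j\le m$. Whether a given step is $t_j$ does not depend on that step's actions on $S_j$. The bound $2Q^{-24}$ thus applies to step $t_j$ as well as to the following ones, and the event has probability at most $2m(Q^{22}+1)Q^{-24}\le1/Q$.

It remains to count the unrewarded iterations. Suppose the record is $L\le m+1$, step $D$ has not been completed, and (iii) has not occurred. Each of $S_0,\dots,S_{L-2}$ has then been reinforced in at least $Q^{22}$ steps. These segments are jointly correct with probability at least $1-Ne^{-Q}\ge1/2$. If $L\ge1$, the segment $S_{L-1}$ is correct with probability at least $Q^{-34}/2$. So the next iteration is rewarded with probability at least $Q^{-34}/4$.

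Stop at step $\min(t_{m+2},D,Q^{36})$, or earlier if (iii) occurs. The expected number of iterations until then is at most $4Q^{70}$. By Markov's inequality, this number exceeds $Q^{72}$ with probability at most $1/Q$. Outside (i)–(iii), we stop at $t_{m+2}$. ∎

### 3.3 The lower bound for ANT-PI

The next lemma says that the elite collects correct segments from different ants, but cannot pass the gate by itself.

**Lemma 3.2** *The following hold for ANT-PI on $M(m,q)$ under any tie-breaking.*

*(a) If an ant of iteration $k$ is correct on $S_j$, where $j\le m$, then so are $\pi_k^e$ and all later elites.*

*(b) If $\pi_0^e$ is wrong at $g$, the elite stays wrong at $g$ until an ant generates the optimal policy.*

**Proof:** Suppose some candidate in (2) is correct on $S_j$. By Lemma 3.1(a), every minimizer at $x_i\in S_j$ is correct at $x_i$. The new elite is thus correct on $S_j$, and it is a candidate in the next iteration. This proves (a). Part (b) follows by induction from Lemma 3.1(c). ∎

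**Theorem 3.3** *Run ANT-PI on $M(m,q)$ with any $n$, $\mu$ and $\varphi_k$, from an initial elite that is wrong at $x_1$ and at $g$. Assume that ties favor the incumbent, or that $n/\mu\ge Q^{15}$. Then the probability that some ant or elite is optimal within $k$ iterations is at most*
$$\frac4Q+\frac{k\,n^2\,Q^{62}}{|\Pi|}.$$

**Proof:** Let $\kappa$ be the first iteration with an ant of level at least 1, and $\nu$ the first with an ant of level at least $m+1$. By Lemma 3.2(b), it suffices to bound $\Pr(\nu\le k)$.

**Case 1: $n/\mu<Q^{15}$.** Here ties favor the incumbent. We show that $\Pr(\kappa<\infty)\le1/Q$.

Before iteration $\kappa$, all candidates tie at $x_1$, so the elite stays wrong there and has level 0. Every iteration before $\kappa$ is therefore rewarded, with equal shares $1/n$. Hence $\kappa$ has the same law as in the *free process*, in which every iteration is rewarded with equal shares.

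In the free process, fix $x\in S_0$ and put $c_t=\sum_a\rho_t(x,a)^2$. Lemma 2.1 gives
$$E[1-c_t\mid\rho_{t-1}]=(1-\lambda_t^2/n)(1-c_{t-1}),$$
so $\sum_{t\ge0}E[1-c_t]\le n|X|^2/\mu^2$.

List the ants in order of generation. Given $\rho_{t-1}$, two ants of iteration $t$ agree at $x$ with probability $c_{t-1}$. The last of them agrees with the first ant of iteration $t+1$ with probability $c_{t-1}+\lambda_t(1-c_{t-1})/n\ge c_{t-1}$.

After the first ant, a new pattern of actions on $S_0$ can appear only when an ant differs from its predecessor. The expected number of patterns that ever appear is therefore at most
$$1+h|X|^2n^2/\mu^2\le Q^{33}.$$
The free process is invariant under relabeling the actions at each state, so all $q^h=Q^{34}$ patterns are equally likely to appear. The correct one appears with probability at most $1/Q$.

**Case 2: $n/\mu\ge Q^{15}$.** The tie-breaking is now arbitrary. The proof has three steps.

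*Step 1: the elite learns $S_1,\dots,S_m$ by iteration $\kappa$.* Let $k_0=\lceil Q^{25}/n\rceil$. Apply Lemma 2.2 to the correct actions, with $U=S_0$ and $B=\{\ell\ge1\}$. It gives $\Pr(\kappa=t)\le nQ^{-34}$ for each $t$, so $\Pr(\kappa<k_0)\le Q^{-9}$.

Let $x\in S_1\cup\dots\cup S_m$. The event $\{\kappa>t\}$ is determined by the past and by the actions on $S_0$ in iteration $t$. On this event, the ants of iteration $t$ receive either equal shares or no reward. Hence $r_{\min(t,\kappa-1)}(x)$ is a martingale whose increments have variance at most $\mu^2/n$. The probability that one of these martingales moves by more than $1/Q$ within $k_0-1$ iterations is at most
$$NQ^2\,Q^{25}\mu^2/n^2\le Q^{-2}.$$

Until such a move occurs, and up to iteration $\kappa$, each ant is correct on a given $S_j$, $1\le j\le m$, with conditional probability at least $Q^{-24}/2$, by (3). The first $k_0$ iterations contain at least $Q^{25}$ ants. Thus, except with probability
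$$Q^{-9}+Q^{-2}+me^{-Q/2}\le1/Q,$$
we have $\kappa\ge k_0$, and each of $S_1,\dots,S_m$ is correct in some ant by iteration $k_0$.

On this event, Lemma 3.2(a) shows that $\pi_t^e$ has level at least $m+1$ for all $t\ge\kappa$. No iteration strictly between $\kappa$ and $\nu$ is then rewarded, so
$$\rho_t=\rho_\kappa\qquad\text{for }\kappa\le t<\nu. \tag{4}$$

*Step 2: the ants of iteration $\kappa$ have low level.* Let $j_0$ be the least integer with $Q^{24j_0}\ge nQ^2$. Then $Q^{24j_0}<nQ^{26}$. If $j_0\ge m$, the claimed bound exceeds 1, so assume $j_0<m$.

Apply Lemma 2.2 with $U'=S_1\cup\dots\cup S_{j_0}$ and $B=\{\ell\ge1\}$. Except with probability $1/Q$,
$$\prod_{x\in U'}r_t(x)\le\frac1{nQ}\qquad\text{for all }t<\kappa. \tag{5}$$
Given the past, the event $\{\kappa=t\}$ is independent of the actions on $U'$ in iteration $t$. So the probability that $\kappa=t$, that (5) holds, and that some ant of iteration $t$ is correct on $U'$ is at most $\Pr(\kappa=t)/Q$. Summing over $t$, we find that except with probability $2/Q$, no ant up to and including iteration $\kappa$ has level above $j_0$.

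*Step 3: the remaining segments must be guessed.* Apply Lemma 2.2 with $U=S_{j_0+1}\cup\dots\cup S_m$ and $B=\{\ell>j_0\}$. Here
$$Z_0=Q^{-24(m-j_0)}\le nQ^{61}/|\Pi|.$$
Except with probability $1/Q$, we have $Z_t\le QZ_0$ for all $t$.

Suppose that none of the exceptional events in the three steps occurs. By (4) and Step 2, for every $t<\nu$,
$$\prod_{x\in U}r_t(x)=Z_{\min(t,\kappa)}\le QZ_0.$$
Thus $\nu\le k$ requires one of the first $kn$ ants to be correct on $U$ at a time when its conditional probability of being so is at most $QZ_0$. This has probability at most $knQZ_0$. The exceptional events add at most $4/Q$. ∎

**Corollary 3.1** *Under the assumptions of Theorem 3.3, with probability at least $1-5/Q$, ANT-PI needs more than $|\Pi|^{1-3/m}/n$ policy evaluations to find the optimal policy. Whatever $n$ is, it then needs more than $|\Pi|^{(1-3/m)/2}$.*

**Proof:** Since $|\Pi|^{3/m}\ge Q^{72}$, the bound of Theorem 3.3 is at most $5/Q$ whenever $kn^2\le|\Pi|^{1-3/m}$. For the second assertion, use $(kn)^2\ge kn^2$. ∎

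The parameters of Theorem 3.2 satisfy $n/\mu\ge Q^{15}$. With those parameters and any tie-breaking, changing only the reward threshold therefore raises the work from a polynomial in $|X|$ and $q$ to at least $|\Pi|^{1-o(1)}$. The condition on the initial elite holds for a fraction $(1-1/q)^2$ of all policies.

The failure is not confined to exact optimization. Take $\gamma=1-1/(N+1)$. By Lemma 3.1(b), every non-optimal policy then costs at least one sixteenth of the upper bound $1/(1-\gamma)$, while the optimal policy costs nothing.

## 4 Parallel Rollout

Parallel rollout applies the greedy step to $\Phi_k\le V^{\pi_{k-1}^e}$, a better function than the one PI would use from the same policy. A better function can nevertheless lead to a much longer run.

### 4.1 An example where policy iteration is fast from every start

**Theorem 4.1** *For every $K\ge3$ there is an MDP with $K+1$ states and at most three actions per state such that, for all $\gamma$ sufficiently close to 1:*

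1. *PI reaches the optimal policy within three iterations from every initial policy.*
2. *For some initial elite and some singleton sets $\Lambda_1,\Lambda_2,\dots$, parallel rollout needs at least $2^K$ iterations.*

**Proof:** Let $\epsilon=8^{-K}$. The states are $y_0,\dots,y_K$. The initial state is $y_0$, and $y_K$ is absorbing and cost-free. At $y_i$ with $i<K$ the actions are as follows.

- *Wait* costs 0. It moves to $y_{i+1}$ with probability $\epsilon^2$ and otherwise stays at $y_i$.
- *Pay-$a$*, for $a\in\{0,1\}$, costs $2^i+a\epsilon/2$. It moves to $y_a$ with probability $\epsilon$ and otherwise to $y_{i+1}$.

Every policy reaches $y_K$ almost surely, so its values are finite and continuous at $\gamma=1$. We argue at $\gamma=1$. Each of the finitely many greedy choices below will have a unique minimizer, so the same choices are made for all $\gamma$ near 1. The only optimal policy waits everywhere.

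*The greedy step.* Fix $\pi$, and write $v_i=V^\pi(y_i)$, $z_0=v_0$ and $z_1=v_1+1/2$. The lookahead costs at $y_i$ are
$$\text{wait: }\ v_i-\epsilon^2(v_i-v_{i+1}),\qquad\text{pay-}a:\ \ 2^i+(1-\epsilon)v_{i+1}+\epsilon z_a.$$
Let $\bar z=\max_iv_i+1/2$. Summing along the chain gives $\bar z\le2^K+K\epsilon\bar z$. Hence $\bar z\le2^{K+1}$ and $K\epsilon\bar z\le1/8$. It follows that $v_i=v_{i+1}$ where $\pi$ waits, and $|v_i-v_{i+1}-2^i|\le1/8$ where $\pi$ pays.

In particular, $z_0-z_1=-1/2$ if $\pi$ waits at $y_0$, and $z_0-z_1\ge3/8$ otherwise. Define $a(\pi)=0$ in the first case and $a(\pi)=1$ in the second. Then pay-$a(\pi)$ is the better paying action at every state, by at least $3\epsilon/8$. The greedy step therefore acts as follows.

- A waiting state keeps waiting.
- A state using pay-$a(\pi)$ starts waiting.
- A state using the other paying action switches to pay-$a(\pi)$, since waiting gains at most $\epsilon^22^K<3\epsilon/8$.

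*Part 1.* Let $\pi_0,\pi_1,\dots$ be a run of PI. All paying states of $\pi_1$ use pay-$a(\pi_0)$. If $a(\pi_1)=a(\pi_0)$, then $\pi_2$ waits everywhere. Otherwise $y_0$ has just started waiting. Then $a(\pi_2)=a(\pi_1)$, and $\pi_3$ waits everywhere.

*Part 2.* For $0\le t<2^K$, let $\sigma[t,a]$ use pay-$a$ at $y_i$ if bit $i$ of $t$ is 1, and wait otherwise. We claim that
$$V^{\sigma[t-1,a]}\le V^{\sigma[t,a]}\qquad(t\ge1). \tag{6}$$
Let $v$ and $z_a$ belong to $\sigma[t,a]$, and let $p$ be the position of the lowest 1 in $t$. Define $v'_i=v_i$ for $i>p$, $v'_p=v_{p+1}$, and $v'_i=2^i+(1-\epsilon)v'_{i+1}+\epsilon z_a$ for $i<p$. For $i\le p$,
$$v'_i\le v_{p+1}+2^p-1+\tfrac18<v_p=v_i.$$
Thus $v'\le v$. Consequently, the lookahead cost of $\sigma[t-1,a]$ with respect to $v'$ is at most $v'$ at every state. Iterating this inequality gives $V^{\sigma[t-1,a]}\le v'$, which proves (6).

Now put $\sigma_t=\sigma[t,(t+1)\bmod2]$ and $\sigma'_t=\sigma[t,t\bmod2]$. Since $a(\sigma_t)=t\bmod2$, the greedy policy for $V^{\sigma_t}$ is $\sigma'_t$. By (6), $V^{\sigma_{t-1}}\le V^{\sigma'_t}$.

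Start from $\pi_0^e=\sigma_{2^K-1}$, and let $\Lambda_k=\{\sigma_{2^K-k}\}$ for $k<2^K$. By induction, $\Phi_k=V^{\sigma_{2^K-k}}$ and $\pi_k^e=\sigma'_{2^K-k}$. None of these policies is optimal. ∎

If $\mu<1$, every policy can be drawn in every iteration. The run in part 2 is then a run of rollout ANT-PI with positive, though very small, probability.

### 4.2 An example with random ants

We use the following result of Zhong and Ye [16, Theorem 2.1]. There is an infinite family of discounted MDPs with $K$ states and at most two actions per state on which PI, with the tie rule of Section 2.1, takes $\exp(\Omega(K))$ iterations from a specified policy. We embed such an MDP so that PI bypasses the long run, while a single better policy diverts parallel rollout onto it.

**Theorem 4.2** *There is a constant $c>0$ such that, for infinitely many $K$, some discounted MDP with $5K+1$ states and $O(K^2)$ actions per state has a policy $\pi_0$ with the following properties.*

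1. *PI started at $\pi_0$ is optimal after one iteration.*
2. *For every $n\le2^K$, $\mu$ and $\varphi_k$, with probability at least $1-3/K$, rollout ANT-PI started at $\pi_0$ has no optimal ant or elite in its first $2^{cK}$ iterations.*

**Proof:** Take an MDP $M_0$ of the cited family, with state set $X_0$, discount factor $\gamma_0$ and value functions $V_0$. After an affine change, its costs are nonnegative and its values lie in $[0,1]$. Let $\sigma_0,\sigma_1,\dots$ be the long run of PI. Choose $c\in(0,1]$ so that, for all large $K$, the policy $\sigma_k$ is not optimal when $k\le2^{cK}$.

Choose $\gamma<1$ with $\gamma>\max(1/2,\sqrt{\gamma_0})$, and put
$$p=\gamma_0/\gamma^2,\qquad\beta=\gamma p,\qquad\Gamma=3/(1-\beta).$$
Note that $\gamma\beta=\gamma_0$. The new MDP has two states $x,x'$ for each $x\in X_0$, a *lock* $l_1,\dots,l_{3K}$, and a cost-free absorbing sink. The initial distribution is uniform on $X_0$.

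- At $x$, the actions and costs are those of $M_0$, with each transition to $y$ redirected to $y'$.
- At $x'$, the action *go* is free. It leads to $x$ with probability $p$ and to $l_1$ otherwise.
- The other actions at $x'$ lead to the sink. One, *high*, costs $\Gamma+1+\beta V_0^*(x)$. The remaining $K^2$, called *low*, each cost $\Gamma+\beta V_0^{\sigma_0}(x)$, which is less.
- At $l_i$, the correct action is free and leads to $l_{i+1}$, or to the sink if $i=3K$. The one wrong action costs $\gamma^{-i}(\Gamma+2)/(1-p)$ and leads to the sink.

A policy *opens the lock* if it is correct at every $l_i$. Let $\pi_0$ follow $\sigma_0$ on $X_0$, choose high at every $x'$, and open the lock. For a policy $\sigma$ of $M_0$, let $\hat\sigma$ follow $\sigma$, choose go at every $x'$, and open the lock. Then $V^{\hat\sigma}(x)=V_0^\sigma(x)$ and $V^{\hat\sigma}(x')=\beta V_0^\sigma(x)$.

We need two facts about a greedy step for a function $\Phi$ with $0\le\Phi\le V^{\pi_0}$.

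(a) The resulting policy opens the lock and chooses go everywhere. Indeed, $\Phi$ vanishes on the lock and the sink, and the lookahead cost of go is at most $\beta(\Gamma+3)<\Gamma$.

(b) Suppose that $\Phi(y')-\beta F(y)$ is independent of $y$ for some function $F$ on $X_0$. Then the minimizing actions at each $x\in X_0$ are exactly those for $F$ in $M_0$, because $\gamma\beta=\gamma_0$.

Applying these facts to $\Phi=V^{\pi_0}$ and $F=V_0^*$, one iteration of PI gives $\hat\sigma$ with $\sigma$ optimal in $M_0$. Applying them again, $\hat\sigma$ is greedy for its own value function and is therefore optimal. This proves part 1.

For part 2, all policies that fail to open the lock have the same value at $l_1$. Lemma 2.2 therefore applies, with $U$ the lock and $B$ the set of policies that open it. Some ant opens the lock within $2^{cK}$ iterations with probability at most $2^{cK}n2^{-3K}\le2^{-K}$. Also, the first ant fails to choose a low action at some $x'$ with probability at most $2K/(K^2+2)\le2/K$. Suppose that neither event occurs.

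For an ant that does not open the lock, choosing go at $x'$ gives a value of at least $\Gamma+2$ there. Every ant thus has value at least $\Gamma+\beta V_0^{\sigma_0}(x)$ at $x'$, and the first ant attains this bound at every $x'$. Hence
$$\Phi_1(x')=\Gamma+\beta V_0^{\sigma_0}(x).$$
The current actions on $X_0$ are those of $\sigma_0$, so (a), (b) and the tie rule give $\pi_1^e=\hat\sigma_1$.

From then on, the elite has value at most 1 at each $x'$ and beats every ant there. By induction, $\Phi_{k+1}(x')=\beta V_0^{\sigma_k}(x)$ and $\pi_{k+1}^e=\hat\sigma_{k+1}$. These elites are not optimal during the first $2^{cK}$ iterations. Neither are the ants, whose values on $X_0$ are at least $\gamma\Gamma>1$. ∎

### 4.3 A limit on the slowdown

The MDP of Theorem 4.2 has starting points from which PI is slow. For sampling from a fixed distribution, such starting points are necessary.

**Theorem 4.3** *Suppose that, from every start, PI reaches within $H\ge1$ iterations a policy that is optimal at all states. Let the finite sets $\Lambda_k$ be independent and identically distributed, and let $\alpha\in(0,1)$. Then, with probability at least $1-\alpha$, parallel rollout is optimal after $\lceil|X|H/\alpha\rceil+H$ iterations.*

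**Proof:** Iteration $k$ is an ordinary PI iteration unless some member of $\Lambda_k$ strictly beats $\pi_{k-1}^e$ at some state $x$. The elite is at least as good as all earlier samples. In the exceptional case, $\min_{\pi\in\Lambda_k}V^\pi(x)$ is therefore strictly smaller than the corresponding minima for $\Lambda_1,\dots,\Lambda_{k-1}$. By exchangeability, this has probability at most $1/k$ for each $x$.

Let $k_0=\lceil|X|H/\alpha\rceil$. With probability at least $1-|X|H/k_0\ge1-\alpha$, the iterations $k_0+1,\dots,k_0+H$ are all PI iterations. ∎

## 5 Concluding Remarks

The convergence theorem of [4] cannot be supplemented by a general guarantee that ANT-PI keeps pace with the plain ant system, or that rollout ANT-PI keeps pace with PI, even up to polynomial factors.

Each slowdown has a simple safeguard. In Section 3 the damage comes from using the elite as the reward threshold. If the threshold is left as in [8] and the elite is computed only as an output, the result is never worse than that of the plain ant system. For parallel rollout, one can run PI alongside and add its iterates to the set in (2), as suggested for policy switching in [2].

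Our results have several limits. We have not treated arbitrary tie-breaking when $n/\mu<Q^{15}$. For a fixed $\gamma$, the gap between the best two values of $J$ in $M(m,q)$ is exponentially small, and the constant relative gap needs $1-\gamma$ of order $1/N$. Theorem 4.3 does not cover an evolving pheromone. It remains open whether the actual ants can make rollout ANT-PI exponentially slow, with high probability, on an MDP where PI is fast from every start.
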